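\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sign}{sign}

\title{Convergence of Loopy Belief Propagation\\ for Attractive Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loopy Belief Propagation (BP) is a standard method of approximate inference, and attractive binary models, such as ferromagnets in arbitrary external fields, are among its main uses. BP is widely observed to converge on these models, but on general graphs the known proofs need weak interactions or a special initialization. This paper settles the general case, and the answer depends on the schedule. For every damping factor, there is a ferromagnet on which parallel BP, started from uniform messages, oscillates forever. If the messages are instead updated one at a time in random order, BP converges almost surely on every attractive binary model from every initialization. With $n$ messages, each updated at rate one, the expected residual of each message at time $t$ is at most $\frac12\sqrt{n/t}$, whatever the couplings and fields. This rate follows from an exchange inequality between upward and downward updates. It holds for the random asynchronous iteration of any order-preserving map, without contraction or continuity.
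\end{abstract}

\section{Introduction}

Belief Propagation approximates the marginals of a graphical model by iterating a system of message equations. On a graph with cycles the iteration may oscillate. Attractive models, in which neighbouring variables prefer to agree, are usually regarded as safe: they may have many fixed points, but BP is expected to reach one of them \cite{Knoll}.

Much less has been proved. Convergence is known on a single cycle \cite{Weiss} and under conditions that force a unique fixed point \cite{Tatikonda,Ihler,Mooij}. Asynchronous schedules converge more often in practice, but their analysis in \cite{Elidan} also assumes a contraction. For ferromagnets with fields of one sign, BP converges monotonically from the largest messages \cite{Dembo}, and Koehler \cite{Koehler} proved a polynomial rate for the Bethe free energy from that start. For max-product, a schedule and damping that imitate augmenting paths give convergence \cite{Tarlow}. To our knowledge, the question has remained open in the ordinary situation, where the couplings are strong, the fields have both signs, and the initial messages are uniform or arbitrary. There the BP map is not a contraction, and some messages rise while others fall.

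We answer the question in this generality. No fixed amount of damping makes parallel BP converge on all attractive models (Theorem~\ref{thm:cycle}). Undamped BP in random order always converges, and it reaches an approximate fixed point in a polynomial time that does not depend on the potentials (Theorem~\ref{thm:bp}). The same argument shows that any monotone Boolean network on $n$ nodes stops after $O(n^3)$ random updates in expectation, which is optimal (Theorem~\ref{thm:finite}).

The argument has three parts.
\begin{itemize}
\item First, we define the algorithm and construct a network with a single hub on which deterministic schedules oscillate.
\item Second, we describe the random iteration of a general monotone map as a Markov process, and check that BP fits this description.
\item Finally, we prove the rate and the almost sure convergence for monotone maps, and apply them to BP.
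\end{itemize}

\section{Modelling and Message Passing}

\subsection{Modelling the attractive factor graph}

Consider finitely many spins $\sigma_v\in\{-1,+1\}$ with distribution proportional to
\[
\exp\Big(\sum_v h_v\sigma_v+\sum_a\theta_a(\sigma_a)\Big).
\]
Each factor $a$ involves a set of variables, whose spins are denoted by $\sigma_a$. The factor graph joins $a$ to each $v\in a$. The fields $h_v$ are arbitrary real numbers. The model is \emph{attractive} if each $\theta_a$ is real-valued and supermodular:
\[
\theta_a(\sigma\vee\sigma')+\theta_a(\sigma\wedge\sigma')\ge\theta_a(\sigma)+\theta_a(\sigma').
\]
A \emph{ferromagnet} is the case $\theta_{uv}=J_{uv}\sigma_u\sigma_v$ with $J_{uv}>0$.

\subsection{Belief Propagation algorithm}

There is one message $x_e\in\R$ for each pair $e=(a\to v)$ with $v\in a$. Let $n$ be the number of messages. The message $x_e$ stands for the distribution that gives probability $p(x_e)=(1+\tanh x_e)/2$ to $+1$, so uniform messages correspond to $x=0$. The sum-product map $F:\R^n\to\R^n$ is
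\begin{equation}\label{eq:bp}
F_{a\to v}(x)=\frac12\log
\frac{\sum_{\sigma_a:\sigma_v=+1}\exp\big(\theta_a(\sigma_a)+\sum_{u\in a\setminus v}\sigma_uy_{u\to a}\big)}
{\sum_{\sigma_a:\sigma_v=-1}\exp\big(\theta_a(\sigma_a)+\sum_{u\in a\setminus v}\sigma_uy_{u\to a}\big)},
\qquad
y_{u\to a}=h_u+\sum_{b\ni u,\ b\ne a}x_{b\to u}.
\end{equation}
The max-product map replaces the two sums over $\sigma_a$ by maxima. In both cases $F_{a\to v}$ lies between the smallest and largest values of $\frac12(\theta_a(+1,\cdot)-\theta_a(-1,\cdot))$, where the first argument is $\sigma_v$. In particular $F$ is bounded. The \emph{residual} of a message is its total variation distance from its update:
\[
r_e(x)=|p(F_e(x))-p(x_e)|.
\]

We consider three schedules.
\begin{itemize}
\item The \emph{parallel} schedule with damping factor $\alpha\in(0,1]$ is $x(t+1)=(1-\alpha)x(t)+\alpha F(x(t))$.
\item A \emph{cyclic} schedule applies the same damped update to one message at a time, in a fixed order.
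\item The \emph{random} schedule gives each message an independent Poisson clock of rate one. When the clock of $e$ rings, $x_e$ is replaced by $F_e(x)$. Thus the updated messages are independent and uniform, and one unit of time contains $n$ updates on average.
\end{itemize}

\subsection{Example of oscillation on a single hub network}

For an edge with coupling $J$, the max-product update is $\clip_J(y)=\max(-J,\min(J,y))$. The sum-product update is
\begin{equation}\label{eq:clip}
\phi_J(y)=\frac12\log\frac{\cosh(J+y)}{\cosh(J-y)},\qquad |\phi_J(y)-\clip_J(y)|\le\tfrac12\log2<1 .
\end{equation}
A long path therefore acts as a delay line, and a vertex of large degree acts as a threshold. Excitatory loops with delay are known to carry long transient pulses \cite{Pakdaman}. In the following network the pulses last forever.

\begin{theorem}\label{thm:cycle}
For every $\alpha\in(0,1]$ there is a ferromagnet on which parallel BP with damping factor $\alpha$ fails to converge from every $x(0)\in[-1,1]^n$. The same holds for a suitable cyclic schedule. Both statements apply to sum-product and to max-product.
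\end{theorem}

\begin{proof}
Let $L$ be a large integer and $M=L/\alpha$. Constants may depend on $\alpha$.

\emph{The delay.} Let $\Lambda$ equal $L+1$ with probability $\lambda$, and $L$ otherwise. Let $K$ be the number of independent Bernoulli$(\alpha)$ trials needed for $\Lambda$ successes. We choose a rational $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:margin}
\big|\Pr(K\le m)-\tfrac12\big|\ge L^{-2}\quad\text{for every integer }m .
\end{equation}
If $\alpha=1$, take $\lambda=0$. Otherwise use
\[
\Pr(K\le m)=\Pr(\Bin(m,\alpha)\ge L)-\lambda\Pr(\Bin(m,\alpha)=L).
\]
By Chebyshev's inequality, only $m=M+O(\sqrt L)$ can violate \eqref{eq:margin}. For these $m$, Stirling's formula gives $\Pr(\Bin(m,\alpha)=L)\ge c/\sqrt L$. Each such $m$ excludes an interval of $\lambda$ of length $O(L^{-3/2})$. The total excluded length is $O(1/L)$, so a suitable $\lambda$ exists.

The median $q=M+O(\sqrt L)$ of $K$ now satisfies $\Pr(K\le q)\ge\frac12+L^{-2}$ and $\Pr(K\ge q)\ge\frac12+L^{-2}$. Put $\ell=\lfloor M/5\rfloor$. An interval $I'$ of $\ell$ integers that contains $q$ extends at least $(\ell-1)/2$ to one side of $q$. Chernoff's bound therefore gives
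\begin{equation}\label{eq:window}
\Pr(K\in I')\ge\tfrac12+L^{-2}-e^{-cL}.
\end{equation}

\emph{The network.} Put $\eta=L^{-2}/2$ and $\beta=L^2(L+1)$. Choose an integer $k\ge1/\eta$ with $\lambda k$ an integer. Take $k$ cycles that share one vertex, the hub. Of these, $\lambda k$ have length $L+1$ and the others have length $L$.

On a cycle $v_0,v_1,\dots,v_\Lambda$, where $v_0=v_\Lambda$ is the hub, edge $l$ joins $v_{l-1}$ to $v_l$. Set
\[
(J_l,c_l)=
\begin{cases}
(1,\,0), & l\in\{1,\Lambda\},\\
\big(2,\,\sign(\tfrac{\Lambda+1}2-l)\big), & 1<l<\Lambda .
\end{cases}
\]
Edge $l$ has coupling $\beta J_l$. For $0<l<\Lambda$, the vertex $v_l$ has field $\beta(c_l-c_{l+1})$. The hub has field zero. Since $c_{\Lambda+1-l}=-c_l$, the description is the same in both directions, so we have $2k$ oriented cycles of this form.

\emph{Reduction to a linear recursion.} On an oriented cycle, write the message on edge $l$ towards $v_l$ as $\beta(z_l-c_l)$. Then $|z_l(0)-c_l|\le1/\beta$, and $|z_\Lambda(t)|\le1$ for all $t$. Let $Z(t)$ be the average of the $2k$ values $z_\Lambda(t)$. For each oriented cycle, let $s(t)$ be $\clip_1$ of the sum of these values, omitting that of the reversed cycle.

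By \eqref{eq:clip}, the undamped update of $z_1$ is $s(t)$, and that of $z_l$ for $l\ge2$ is $c_l+\clip_{J_l}(z_{l-1}-c_l)$, each up to an error $1/\beta$. The last expression is $1$-Lipschitz in $z_{l-1}$ and equals $z_{l-1}$ on $[-1,1]$. Define $\bar z_l(t)\in[-1,1]$ by
\[
\bar z_l(t+1)=(1-\alpha)\bar z_l(t)+\alpha\bar z_{l-1}(t),\qquad \bar z_l(0)=c_l,\qquad \bar z_0(t)=s(t).
\]
Induction on $t$ gives $|z_l(t)-\bar z_l(t)|\le l/\beta\le L^{-2}$.

The value $\bar z_\Lambda(t)$ is an expectation over a walk that starts at $\Lambda$, runs backwards in time, and moves down with probability $\alpha$ at each step. If the walk reaches $0$ after $K\le t$ steps, it reads $s(t-K)$. Otherwise it reads the value $c_l$ at its final position. Averaging over the oriented cycles gives $K$ the law chosen above.

\emph{The pulses.} Call $t$ positive if $Z(t)\ge\eta$, and negative if $Z(t)\le-\eta$. At a positive time every $s(t)$ equals $1$, because $2k\eta-1\ge1$. Suppose that $I$ is an interval of $\ell$ positive times and that $t\in I+q$. The interval $t-I$ contains $q$, so \eqref{eq:window} gives
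\[
Z(t)\ge2\Pr(t-K\in I)-1-L^{-2}\ge L^{-2}-2e^{-cL}\ge\eta .
\]
Hence $I+q$ also consists of positive times. The same argument applies to negative times.

For $t\in[M/8,3M/8]$, the walk ends where $c_l=-1$ with probability $1-o(1)$. For $t\in[5M/8,7M/8]$, it ends where $c_l=+1$ with probability $1-o(1)$. For large $L$ we thus have an interval of $\ell$ negative times and an interval of $\ell$ positive times. Both recur with period $q$, so $Z(t)$ does not converge.

For the cyclic schedule, update the messages in order of decreasing $l$. The only change is that $\bar z_0(t)=s(t+1)$. The walk then reads $s(t-K+1)$, and the intervals recur with period $q-1$.
\end{proof}

The estimated mean of the hub spin is $\tanh(2k\beta Z(t))$. It therefore swings forever between values close to $+1$ and values close to $-1$.

\section{General Monotone Model}

Let $S=S_1\times\dots\times S_n$ be a product of totally ordered sets. We write $x\le y$ for the coordinatewise order, and $x\ll y$ if every coordinate is strictly smaller. The word \emph{increasing} means order-preserving. Our basic assumption is the following.
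\begin{description}
\item[(A1)] The map $F:S\to S$ is increasing.
\end{description}

\subsection{Upward and Downward Updates}

We define three maps that change only coordinate $i$:
\[
(T_ix)_i=F_i(x),\qquad (U_ix)_i=\max(x_i,F_i(x)),\qquad (D_ix)_i=\min(x_i,F_i(x)).
\]
All three are increasing. One of $U_ix$ and $D_ix$ equals $T_ix$, and the other equals $x$. The algorithm uses only $T_i$. The other two maps serve in the analysis.

\subsection{Rising and Falling States}

A state is \emph{rising} if $F(x)\ge x$, and \emph{falling} if $F(x)\le x$. If $x$ is rising, then
\[
F(T_ix)\ge F(x)\ge T_ix\ge x .
\]
So every trajectory from a rising state increases, and a trajectory that is once above a rising state stays above it. The symmetric statements hold for falling states.

In a finite system, one can reach a fixed point by making all upward moves first and all downward moves afterwards. Paths of this kind are known for supermodular games \cite{Friedman} and Boolean networks \cite{Melliti}. A random schedule may follow a given path with exponentially small probability, so this observation does not give a polynomial rate.

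\section{Markov Process Setting}

\subsection{Basic Markov Process Setting}

Let $X_t$ start at a given state and jump from $x$ to $T_ix$ at rate one, for each $i$. For bounded $g:S\to\R$ put
\[
\Delta_ig(x)=g(T_ix)-g(x),\qquad \cL g=\sum_i\Delta_ig,\qquad \Gamma g=\sum_i(\Delta_ig)^2 .
\]
The operator $\cL$ is bounded in the supremum norm, and $P_tg(x):=\E_x\,g(X_t)=e^{t\cL}g(x)$. Only countably many states are reachable, so no measurability assumption is needed. Under (A1), $P_t$ maps increasing functions to increasing functions.

Since $\cL(g^2)-2g\cL g=\Gamma g$, differentiating $P_s[(P_{t-s}f)^2]$ in $s$ gives the usual identity
\begin{equation}\label{eq:var}
\Var_x f(X_t)=\int_0^tP_s\Gamma(P_{t-s}f)(x)\,ds .
\end{equation}

The rate will use only (A1). For almost sure convergence we also need two further assumptions.
\begin{description}
\item[(A2)] $S=\R^n$ with $n\ge2$, and $F$ is bounded and continuously differentiable.
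\item[(A3)] There is a strongly connected directed graph on $\{1,\dots,n\}$ such that $\partial F_i/\partial x_j$ is positive everywhere if $j\to i$, and is identically zero otherwise.
\end{description}
A fixed point $z$ is \emph{unstable} if the Jacobian $F'(z)$ has spectral radius greater than one.

\subsection{Markov Process in the Belief Propagation Setting}\label{sec:check}

We use four published facts.
\begin{enumerate}
\item[(F1)] If a distribution on $\{-1,+1\}^d$ is proportional to $e^\theta$ with $\theta$ supermodular, then all covariances of spins are nonnegative \cite{FKG}.
\item[(F2)] For such a distribution, join two variables if they are conditionally dependent given all the others. Then two variables in the same connected component are not independent. This is a case of the faithfulness theorem in \cite{Fallat}.
\item[(F3)] Maximizing a supermodular function over some of its coordinates gives a supermodular function of the others \cite{Topkis}.
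\item[(F4)] In a finite connected graph of minimum degree at least two that is not a cycle, every directed edge can be reached from every other by a non-backtracking walk \cite{Kotani}.
\end{enumerate}

For sum-product, differentiation of \eqref{eq:bp} gives
\begin{equation}\label{eq:deriv}
\frac{\partial F_{a\to v}}{\partial y_{u\to a}}
=\tfrac12\big(\E[\sigma_u\mid\sigma_v=+1]-\E[\sigma_u\mid\sigma_v=-1]\big),
\end{equation}
where $\sigma_a$ has weight $\exp(\theta_a+\sum_{u\ne v}\sigma_uy_{u\to a})$. This is nonnegative by (F1). For max-product, the exponent is supermodular jointly in $(\sigma_a,y)$, so (F3) shows that $F_{a\to v}$ increases with $y$. Hence (A1) holds for both algorithms.

We next locate (A2) and (A3) for sum-product. Join $u,v\in a$ if the mixed second difference of $\theta_a$ in $\sigma_u,\sigma_v$ is not identically zero. This is the graph in (F2). The function $\theta_a$ is a sum of supermodular functions of its connected components, and splitting the factor accordingly does not change $F$. We may therefore assume that each factor is connected. Then \eqref{eq:deriv} is strictly positive by (F2).

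The \emph{core} of the factor graph is what remains after repeatedly deleting vertices of degree at most one. The messages fall into three classes.
\begin{itemize}
\item \emph{Inward} messages lie on deleted edges and point towards the core, or lie in a component that is a tree. They depend acyclically on each other and on nothing else. After an almost surely finite time they are frozen at values that do not depend on the start.
\item \emph{Core} messages depend only on core and inward messages. By (F4), a component of the core that is not a cycle gives one strongly connected block of messages. A cycle gives two blocks, one for each direction. Different blocks do not depend on each other. Once the inward messages are frozen, each block is a system satisfying (A1)--(A3).
\item \emph{Outward} messages are the remaining ones. Their dependence on each other is acyclic, and they do not affect the other two classes.
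\end{itemize}

\section{Convergence Proof}

\subsection{Exchange of Updates}

An upward update followed by a downward update ends at least as high as the same two updates in the opposite order.

\begin{lemma}\label{lem:exchange}
Under (A1), $D_jU_ix\ge U_iD_jx$ for all $i$, $j$ and $x$.
\end{lemma}

\begin{proof}
Let $i\ne j$. Since $D_jx\le x\le U_ix$, coordinates $i$ and $j$ satisfy
\[
\max(x_i,F_i(x))\ge\max(x_i,F_i(D_jx)),\qquad
\min(x_j,F_j(U_ix))\ge\min(x_j,F_j(x)).
\]
The other coordinates do not change.

Let $i=j$, and suppose that $F_i(x)\ge x_i$. Then $D_ix=x$ and $U_ix=T_ix$. Also $F_i(T_ix)\ge F_i(x)=(T_ix)_i$, so $D_i$ does not move $T_ix$. Both sides therefore equal $T_ix$. The case $F_i(x)\le x_i$ is symmetric.
\end{proof}

\subsection{Residual Bound}

Define the bounded linear operators
\[
\cL^+g=\sum_i(g\circ U_i-g),\qquad \cL^-g=\sum_i(g\circ D_i-g),\qquad \cR=\cL^+-\cL^- .
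\]
Then $\cL=\cL^++\cL^-$. If $g$ is increasing, then $\cR g=\sum_i|\Delta_ig|$, and Lemma~\ref{lem:exchange} gives
\begin{equation}\label{eq:comm}
(\cR\cL-\cL\cR)g(x)=2(\cL^+\cL^--\cL^-\cL^+)g(x)
=2\sum_{i,j}\big[g(D_jU_ix)-g(U_iD_jx)\big]\ge0 .
\end{equation}

We now use semigroup interpolation, as in the Bakry--\'Emery method \cite{BGL}. Let $f$ be bounded and increasing. Then $P_{t-s}f$ is increasing, so \eqref{eq:comm} gives
\[
\frac{d}{ds}\,P_s\cR P_{t-s}f=P_s(\cL\cR-\cR\cL)P_{t-s}f\le0 .
\]
Consequently
\begin{equation}\label{eq:key}
P_t\cR f\le P_s\cR P_{t-s}f\qquad(0\le s\le t).
\end{equation}
In words, if the system is still moving at time $t$, then the updates available at each earlier time have at least as much total influence on $f(X_t)$. By \eqref{eq:var} this influence produces variance, and the variance is bounded.

\begin{theorem}\label{thm:rate}
Under (A1), for every initial state, every bounded increasing $f$ and every $t>0$,
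\[
\E\sum_i\big|f(T_iX_t)-f(X_t)\big|\le\sqrt{\frac{n\Var f(X_t)}{t}} .
\]
\end{theorem}

\begin{proof}
The left side is $P_t\cR f(x)$. By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
\big(P_t\cR f(x)\big)^2\le\Big(P_s\sum_i|\Delta_iP_{t-s}f|\,(x)\Big)^2\le n\,P_s\Gamma(P_{t-s}f)(x).
\]
Integrate over $s\in[0,t]$ and apply \eqref{eq:var}.
\end{proof}

\subsection{Finite State Spaces and Sharpness}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Assume (A1) with $S$ finite, and put $H=\sum_i(|S_i|-1)$. From every initial state, the expected number of coordinates with $F_i(X_t)\ne X_{t,i}$ is at most $H^2/(2t)$. A fixed point is reached in expected time at most $2H^2$, that is, after at most $2nH^2$ updates in expectation.
\end{theorem}

\begin{proof}
Let $a(t)$ be this expected number, and let $f(x)$ be the sum of the ranks of the coordinates of $x$. Then $a(t)\le P_t\cR f(x)$ and $\Var f(X_t)\le H^2/4$. Every $\Delta_ig$ vanishes where $F_i(x)=x_i$. So \eqref{eq:key} and Cauchy--Schwarz give
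\[
a(t)^2\le a(s)\,P_s\Gamma(P_{t-s}f)(x)\qquad(0\le s\le t).
\]
Fix $T$, and suppose that the continuous function $s\,a(s)$ attains a maximum $b>0$ over $[0,T]$ at $s=t$. Then $a(t)=b/t$ and $a(s)\le b/s$, so $P_s\Gamma(P_{t-s}f)(x)\ge bs/t^2$. Integration and \eqref{eq:var} give $b/2\le H^2/4$. This proves the first claim.

From any state, the process is therefore at a fixed point at time $H^2$ with probability at least $1/2$. The Markov property gives the bound on the time, and Wald's identity gives the bound on the updates.
\end{proof}

Thus every monotone Boolean network stops after at most $2n^3$ expected updates. This includes greedy single-spin updates on an attractive model with $n$ spins, with ties left unchanged, whatever the weights. The theorem also covers random best-response dynamics in finite supermodular games with totally ordered actions, when players choose their largest best response.

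The following example shows that the bounds are sharp. Let $n\ge8$ be even and $S_i=\{0,\dots,m\}$, so that $H=nm$. With indices modulo $n$, let $F_i(x)$ be
\[
x_i+\mathbf 1\{x_{i-1}=m\}-\mathbf 1\{x_{i-1}=0\},
\]
truncated to $[0,m]$. This map is increasing. Divide a circle of $H$ sites into $n$ consecutive blocks of $m$ sites. Given an arc, let $x_i$ count its sites in block $i$, and start from an arc of length $H/2$.

While the length lies in $[2m,H-2m]$, exactly two coordinates can move. One advances the front of the arc and the other advances its back. The length is thus a symmetric random walk with variance $2t$, and it must move by more than $H/4$ to leave this range. By Kolmogorov's inequality, it stays in the range until $t=H^2/64$ with probability at least $1/2$. This has three consequences.
\begin{itemize}
\item The expected time to reach a fixed point is at least $H^2/128$. Hence the time bound in Theorem~\ref{thm:finite} is optimal up to an absolute constant.
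\item For $f(x)=\sum_ix_i/H$ and $t=H^2/64$, the left side in Theorem~\ref{thm:rate} is at least $1/(8\sqrt t)$. Hence the exponent $1/2$ is optimal for increasing maps, already when $n=8$.
\item For $m=1$ the rule is $F_i(x)=x_{i-1}$. This is max-product along one direction of a cycle with zero fields, coupling $J\ge1$ and messages $\pm1$. It is also the limit of sum-product as $J\to\infty$, since $\phi_J(y)\to y$ locally uniformly. Hence both algorithms can need time $\Omega(n^2)$ to achieve $\sum_er_e\le1$.
\end{itemize}

\subsection{Escape from Unstable Fixed Points}

Assume (A1)--(A3). Let $Y_k$ be the state after $k$ updates. This sequence is bounded, and we write $\Omega$ for its set of limit points.

\begin{lemma}\label{lem:unstable}
Almost surely, either $Y_k$ reaches a fixed point after finitely many updates, or $\Omega$ contains no unstable fixed point. Moreover, the unstable fixed points are covered by countably many open boxes, none of which contains two distinct comparable fixed points.
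\end{lemma}

\begin{proof}
Let $z$ be unstable. Choose $\kappa\in(0,1)$ such that $A=\kappa F'(z)$ has spectral radius $\rho>1$. By (A3), there is an open box $Q$ around $z$ on which $F'\ge A$ entrywise. Hence
\begin{equation}\label{eq:expand}
F(x')-F(x)\ge A(x'-x)\qquad\text{for }x\le x'\text{ in }Q .
\end{equation}
The matrix $A$ has strictly positive left and right Perron vectors. Multiplying by the left one shows that $w\ge0$ and $Aw\le w$ imply $w=0$.

Suppose that $y\in Q$ is rising and $z'\in Q$ is a fixed point with $z'\ge y$. Then \eqref{eq:expand} gives $A(z'-y)\le z'-y$, so $z'=y$. In particular $Q$ contains no two distinct comparable fixed points. The symmetric statement holds for falling states.

Scale the right Perron vector $v$ so that $(\rho-1)v_i>1$ for all $i$. Let $x$ be close to $z$, with $\delta=\|F(x)-x\|_\infty>0$. By \eqref{eq:expand},
\[
F(x+\delta v)\ge x-\delta\mathbf 1+\delta\rho v\gg x+\delta v .
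\]
So $x+\delta v$ is rising and is not fixed. Similarly, $x-\delta v$ is falling and is not fixed. If the trajectory is ever above $x+\delta v$ or below $x-\delta v$, it stays there, and then $\Omega$ contains no fixed point of $Q$. We show that one of these events can be produced from $x$ by a bounded number of updates.

Let $\overline x^{\,k}$ be the result of $k$ sweeps of $U_1,\dots,U_n$ from $x$. Define $\underline x^k$ in the same way with the maps $D_i$. Then
\[
\overline x^{\,k+1}\ge\overline x^{\,k}\vee F(\overline x^{\,k}),\qquad
\underline x^{k+1}\le\underline x^k\wedge F(\underline x^k).
\]
While these states lie in $Q$, the gap $w^k=\overline x^{\,k}-\underline x^k$ satisfies
\[
w^1\ge|F(x)-x|,\qquad w^{k+1}\ge w^k\vee Aw^k\ge\tfrac12(I+A)w^k .
\]
The matrix $\frac12(I+A)$ is primitive with spectral radius greater than one, so all entries of its powers tend to infinity. For any $C$ there is therefore a $k$, independent of $x$, with $w^k_1\ge2C\delta$. One of the two sequences has then moved by at least $C\delta$ in coordinate $1$. By symmetry, suppose it is the upper one. By \eqref{eq:expand},
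\[
\overline x^{\,j+1}-x\ge A(\overline x^{\,j}-x)-\delta\mathbf 1 .
\]
The sequence $\overline x^{\,j}$ increases, and every vertex is reachable from vertex $1$ in at most $n$ steps. Hence $\overline x^{\,k+n}\ge x+\delta v$, provided that $C$ is large enough in terms of $A$ and $v$.

The maps $U_i$ and $D_i$ are continuous and fix $z$. So all the states used above lie in $Q$ when $x$ lies in a small open neighbourhood $O\subset Q$ of $z$. Omitting the updates that do not move the state leaves a sequence of at most $n(k+n)$ maps $T_i$.

At each visit to a state of $O$ that is not fixed, the schedule follows the required sequence with probability at least $n^{-n(k+n)}$. By the conditional Borel--Cantelli lemma, infinitely many such visits almost surely produce a success. Thus, if no fixed point is reached, $\Omega$ almost surely contains no fixed point of $O$. Countably many of the sets $O$ cover all unstable fixed points.
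\end{proof}

\subsection{Almost Sure Convergence}

The next proof uses the order structure of limit sets, following the approach of Hirsch to cooperative differential equations \cite{Hirsch}. Here there is no exceptional set of initial states, and the fixed points need not be isolated.

\begin{theorem}\label{thm:as}
Under (A1)--(A3), from every initial state, $X_t$ converges almost surely to a fixed point. Almost surely, an unstable limit is reached in finite time.
\end{theorem}

\begin{proof}
The second claim is part of Lemma~\ref{lem:unstable}. We prove the first.

Almost surely every coordinate is updated infinitely often. Under any such schedule, the trajectory from a rising state $y$ increases to a limit, which is a fixed point by continuity. If $z\ge y$ is fixed and $z\ne y$, then $z\gg y$. Indeed, $z_j>y_j$ and $j\to i$ give $z_i=F_i(z)>F_i(y)\ge y_i$, and the graph is strongly connected. The symmetric statements hold for falling states.

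Suppose first that every vertex has exactly one in-neighbour. The graph is then a cycle, say $1\to2\to\dots\to n\to1$. Almost surely the updates $2,\dots,n$ eventually occur consecutively. After them $F_i(x)=x_i$ for all $i\ne1$, so the state is rising or falling, and the trajectory converges. From now on, assume that some vertex $i_0$ has two distinct in-neighbours $j_1$ and $j_2$.

Almost surely, for every ball with rational centre and radius that is visited infinitely often, each index is chosen at infinitely many of these visits. By continuity, $T_i\Omega\subset\Omega$ for every $i$. The compact set $\Omega$ is therefore also invariant under every $U_i$ and $D_i$.

\emph{Step 1: Every rising or falling state in $\Omega$ is fixed.} Let $y\in\Omega$ be rising and not fixed. Cyclic updates from $y$ converge to some $z\gg y$, and $z\in\Omega$. Hence $Y_k\ge y$ for some $k$. From then on, $Y$ stays above the trajectory that starts at $y$ and uses the same updates. The limit of that trajectory is strictly above $y$, which contradicts $y\in\Omega$. The falling case is symmetric.

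\emph{Step 2: If $\Omega$ contains distinct fixed points $z^-\le z^+$, it contains no other fixed point.} We have $z^-\ll z^+$. Since $z^+\in\Omega$, the trajectory is above $z^-$ at some time, and hence at all later times. Similarly it is eventually below $z^+$. A third fixed point $z\in\Omega$ would thus satisfy $z^-\ll z\ll z^+$. The trajectory would then be eventually above $z$, which contradicts $z^-\in\Omega$.

\emph{Step 3: For every $x\in\Omega$ and every $i$, some fixed point $y\in\Omega$ has $y_i=x_i$.} Apply the maps $U_j$, $j\ne i$, cyclically and pass to the limit. This gives $x'\in\Omega$ with $F_j(x')\le x'_j$ for all $j\ne i$. The maps $T_j$, $j\ne i$, preserve these inequalities and decrease the state. Apply them cyclically and pass to the limit $y\in\Omega$. Then $y_i=x_i$ and $F_j(y)=y_j$ for all $j\ne i$. So $y$ is rising or falling, and it is fixed by Step~1.

\emph{Step 4: Every state in $\Omega$ is fixed.} Suppose that $x\in\Omega$ is not fixed. Applying all the maps $U_j$ cyclically gives a limit $z^+\ge x$ in $\Omega$. This limit is falling, so it is fixed by Step~1. The maps $D_j$ similarly give a fixed point $z^-\le x$ in $\Omega$. These two points are distinct, since $x$ is not fixed. By Steps 2 and 3,
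\begin{equation}\label{eq:corners}
\Omega\subset\prod_i\{z_i^-,z_i^+\}.
\end{equation}
In particular $\Omega$ is finite, so both sequences reach their limits. Together they form a path in $\Omega$ from $z^-$ to $z^+$ that changes one coordinate at a time. At some state $y$ on this path, exactly one of the coordinates $j_1,j_2$ has its upper value. By (A3), $z^-_{i_0}<F_{i_0}(y)<z^+_{i_0}$. Since $T_{i_0}y\in\Omega$, this contradicts \eqref{eq:corners}.

\emph{Step 5: $\Omega$ is a single point.} By Step~4, $\|Y_{k+1}-Y_k\|\le\|F(Y_k)-Y_k\|\to0$, so $\Omega$ is connected. Suppose that it is not a single point. Then it is infinite, and by Step~2 no two of its points are comparable.

Take $z\in\Omega$ and points $z^m\to z$ of $\Omega\setminus\{z\}$ such that $(z^m-z)/\|z^m-z\|$ converges to some $w$. Then $F'(z)w=w$, and neither $w\gg0$ nor $w\ll0$. By the Perron--Frobenius theorem, the spectral radius of $F'(z)$ exceeds one. The trajectory never reaches a fixed point, since it would then be constant. Lemma~\ref{lem:unstable} shows that this situation has probability zero.
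\end{proof}

\subsection{Belief Propagation Convergence Proof}

\begin{theorem}\label{thm:bp}
Run BP with the random schedule on any attractive binary model with $n$ messages, from any initial vector in $\R^n$.
\begin{enumerate}
\item[(a)] For sum-product and for max-product, every message $e$ and every $t>0$ satisfy
\[
\E\,r_e(X_t)\le\frac12\sqrt{\frac nt},\qquad
\E\,|F_e(X_t)-X_{t,e}|\le\frac{W_e}2\sqrt{\frac nt}.
\]
Here $W_e$ is the length of the smallest interval that contains $X_{0,e}$ and the range of $F_e$. The first time at which $\sum_er_e\le\varepsilon$ has expectation at most $2n^3/\varepsilon^2$.
\item[(b)] Sum-product converges almost surely to a fixed point.
\item[(c)] For Lebesgue almost every initial vector, the limit in (b) is almost surely not unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assumption (A1) was checked in Section~\ref{sec:check}. Apply Theorem~\ref{thm:rate} to $f(x)=p(x_e)$, and to $x_e$ truncated to the stated interval. The variances are at most $1/4$ and $W_e^2/4$. By Markov's inequality, from any state we have $\sum_er_e\le\varepsilon$ at time $n^3/\varepsilon^2$ with probability at least $1/2$. The Markov property gives the expected time.

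(b) We use the three classes of Section~\ref{sec:check}. The inward messages freeze after an almost surely finite time. From that time on, Theorem~\ref{thm:as} applies to each core block. The outward messages then converge, by continuity and induction along their acyclic order. Every message is updated infinitely often, so the limit is a fixed point.

(c) The Jacobian is block triangular, and its inward and outward diagonal blocks are nilpotent. An unstable limit must therefore be unstable in some core block. By Theorem~\ref{thm:as}, that block almost surely reaches its limit after finitely many updates.

Fix a block, one of its boxes $Q$ from Lemma~\ref{lem:unstable}, and a finite sequence of updates that freezes the inward messages. Apply this sequence to the initial vector $x+s\mathbf 1$. By (A1) and (A3), every resulting coordinate of the block is strictly increasing in $s$. Since $Q$ contains no two distinct comparable fixed points, at most one value of $s$ sends the block to a fixed point in $Q$. By Fubini's theorem, the initial vectors for which this happens form a null set. There are only countably many choices of block, box and sequence, which proves (c).
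\end{proof}

Part (a) bounds the residual, and it does not bound the distance to the limit. Together with Section~\ref{sec:finite}, it places the worst-case expected time to reach total residual one between orders $n^2$ and $n^3$. On the ferromagnets of Theorem~\ref{thm:cycle}, where the damped parallel schedule oscillates forever, the random schedule therefore reaches a small residual in polynomial time and converges almost surely.

\end{document}
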